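\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sob}{W^{1,1}_{\mathrm{loc}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title[SURE for structured matrices]{Stein's unbiased risk estimate for
reduced rank estimators of structured matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stein's unbiased risk estimate (SURE) is known to be valid for the reduced
rank estimator, despite its discontinuities, when every entry of the
observed matrix has its own Gaussian noise. We extend this theorem to
Gaussian matrices with singular covariance and find its exact limits in
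three settings. With missing entries set to zero, SURE is unbiased if and
only if the graph of observed entries is connected. For Hankel and
multilevel Hankel matrices it is unbiased if and only if the row and column
windows differ, so that in singular spectrum analysis it fails precisely for
square trajectory matrices. For $p\times q$ matrices with $p\ge q\ge4$ it is
unbiased for every covariance of corank less than $p+q-2$, and this bound is
sharp. The positive results extend to absolutely continuous spectral
functions, which need not be monotone or ordered. In the classical model we
obtain a necessary and sufficient condition for spectral functions of
locally bounded variation and moderate growth.
\end{abstract}

\maketitle

\section{Introduction}

Write $M(p,q)$ for the real $p\times q$ matrices, $p\ge q\ge2$, with the
Frobenius inner product. Any nonconstant Gaussian matrix can be represented
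as
\[
\Y=\Y_0+Ay,\qquad y\sim\mathcal N(\theta,\sigma^2I_n),
\]
with $\Y_0$ fixed and $A:\R^n\to M(p,q)$ linear and injective. Its mean is
$\mu=\Y_0+A\theta$ and its \emph{support} is the affine space
$\cL=\Y_0+A\R^n$. The case $\Y=y$, $n=pq$, will be called the
\emph{classical model}. Smaller supports occur when entries are missing, or
when a time series or an image is arranged in a Hankel matrix.

If $\Y=\sum_{k=1}^q d_ku_kv_k^T$, with $d_1\ge\dots\ge d_q\ge0$, is a
singular value decomposition, the \emph{reduced rank estimator} and the
\emph{spectral function estimators} are
\[
\hat\mu(r)=\sum_{k=1}^r d_ku_kv_k^T
\qquad\text{and}\qquad
\hat\mu=\sum_{k=1}^q f_k(d_k)u_kv_k^T ,
\]
with ties resolved in any measurable way.

For the classical model, and the regression model that reduces to it, the
divergences needed for SURE were computed by \cite{CST} and \cite{MCWZ}.
\cite{H} proved that SURE is unbiased for $\hat\mu(r)$ (his Theorem 1) and
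for continuously differentiable spectral functions with $f_k'\ge0$ and
$f_1\ge\dots\ge f_q\ge0$ (his Theorem 2). He left open whether monotonicity
can be relaxed by proving integrability of the derivatives. \cite{MW} gave
another proof for $\hat\mu(r)$. They also treated a common, possibly
nondifferentiable, spectral function arising from a penalty, and found the
term that the divergence misses for hard thresholding. \cite{YWY} treat a
smoothed hard threshold. For indirect observations, \cite{DVPFD} and
\cite{NCB} study SURE for convex spectral regularization, which does not
include $\hat\mu(r)$.

Hansen's proof uses that repeated singular values occur in codimension two in
$M(p,q)$. This is a form of the rule of \cite{vNW}; see also \cite{K}. The
rule need not survive restriction to a subspace. For diagonal matrices,
$\hat\mu(r)$ is best subset selection, where Stein's lemma fails; compare
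\cite{T}.

In this paper we determine when SURE is unbiased for $\hat\mu(r)$ for every
pattern of missing entries and for every multilevel Hankel structure, and we
give a sharp bound on the codimension of an otherwise arbitrary support. Each
of the three results contains Hansen's Theorem 1. On the supports where the
answer is positive we then remove the monotonicity, ordering and sign
conditions from his Theorem 2, and replace continuous differentiability by
absolute continuity.

\section{Stein's lemma}

For $g:\R^n\to\R^n$ with $\E\|g(y)\|^2<\infty$, put
$\df=\sigma^{-2}\sum_i\operatorname{cov}(g_i,y_i)$. The identity of \cite{S}
that we are after is
\begin{equation}\label{eq:stein}
\df=\E(\nabla\cdot g),
\end{equation}
where $\nabla\cdot g$ always denotes the pointwise divergence, defined almost
everywhere. Recall that a locally integrable function is in $\Sob$ if and
only if it has a version that is locally absolutely continuous on almost
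every line parallel to a coordinate axis, with locally integrable partial
derivatives \citep[Section 4.9.2]{EG}.

We use the following standard facts about semialgebraic sets; see
\citet[Chapter 2]{BCR} and \citet[Chapters 3, 4 and 7]{vdD}.
\begin{itemize}
\item[(S1)] A set defined by polynomial inequalities, logical operations and
real quantifiers is semialgebraic. It is a finite union of smooth manifolds,
and its dimension is the largest of their dimensions
($\dim\emptyset=-\infty$). If $\pi$ is a semialgebraic map on $S$ with fibres
of dimension at most $j$, then $\dim\pi(S)\le\dim S\le\dim\pi(S)+j$. A
semialgebraic function on $\R^n$ is $C^2$ outside a closed null set.
\item[(S2)] Given finitely many semialgebraic functions on $\R^n$, each line
parallel to an axis can be cut into open intervals on which all of them are
$C^1$ and monotone, with a number of cuts that is bounded independently of
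the line.
\end{itemize}
All sets whose dimension we count are semialgebraic by (S1). A set $S$ with
$\dim S\le n-2$ is missed by almost every line parallel to an axis. Its
complement is connected, because for $y\notin S$ the points $y'$ for which
$[y,y']$ meets $S$ form a set of dimension at most $n-1$.

Part (i) of the next proposition is the cutoff argument of \cite{H}. The use
of convexity to determine the sign of the bias in (ii) follows \cite{HS}; see
also \cite{MH}.

\begin{prop}\label{prop:stein}
Suppose that $\E\|g\|^2<\infty$.
\begin{itemize}
\item[(i)] If $g\in\Sob$ and the positive or the negative part of
$\nabla\cdot g$ has finite mean, then $\E|\nabla\cdot g|<\infty$ and
\eqref{eq:stein} holds.
\item[(ii)] Let $\Phi:\R^n\to\R$ be convex and semialgebraic, and let $K$ be
the set where it is not differentiable. Suppose that $g=W\nabla\Phi$ off $K$,
with $W$ symmetric and positive definite. Then \eqref{eq:stein} holds if
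$\dim K\le n-2$, and otherwise $\E(\nabla\cdot g)<\df$.
\end{itemize}
\end{prop}

\begin{proof}
Let $\varphi$ be the density of $y$, and let $\chi_j(y)=\chi(y/j)$, where
$\chi\in C_c^\infty$ takes values in $[0,1]$ and equals $1$ near the origin.
Suppose that the distributional divergence of $g$ is a locally finite signed
measure $\nu$. By dominated convergence,
\[
\int\varphi\chi_j\,d\nu=-\int\ip{g}{\nabla(\varphi\chi_j)}\,dy
\longrightarrow\sigma^{-2}\E\ip{g}{y-\theta}=\df .
\]
If one of $\int\varphi\,d\nu^\pm$ is finite, then so is the other by Fatou's
lemma, and
\begin{equation}\label{eq:measure}
\df=\int\varphi\,d\nu .
\end{equation}
This proves (i).

In (ii), the distributional Hessian of $\Phi$ is a positive semidefinite
matrix valued measure \citep[Section 6.3]{EG}. Outside a closed null set it
is given by the pointwise Hessian. If $H^s$ is its restriction to that null
set, then \eqref{eq:measure} gives
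\begin{equation}\label{eq:bias}
\df-\E(\nabla\cdot g)=\int\varphi\,d\tr(WH^s)\ge0 .
\end{equation}
Equality holds if and only if $H^s=0$, that is, $\nabla\Phi\in\Sob$.

The gradient of $\Phi$ is locally bounded and is continuous on $K^c$
\citep[Theorem 25.5]{R}. If $\dim K\le n-2$, it is thus continuous along
almost every line parallel to an axis. By (S2) it is locally absolutely
continuous on these lines, with uniformly bounded variation within any given
cube. Hence $\nabla\Phi\in\Sob$.

Suppose that $\dim K\ge n-1$. We have $K=\bigcup_iK_i$, where $K_i$ is the
set on which the two one-sided derivatives in direction $i$ differ
\citep[Theorem 25.2]{R}. Choose $i$ with $\dim K_i\ge n-1$. By convexity,
$K_i$ meets each line in direction $i$ in a countable set, so its projection
along this direction has dimension $n-1$. The monotone function
$\partial_i\Phi$ therefore has a jump on a set of lines of positive measure,
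and $\nabla\Phi\notin\Sob$.
\end{proof}

\section{Reduced rank estimators}

Let $A^*$ be the adjoint of $A$, fix a symmetric positive definite $W$, and
put
\[
g(y)=WA^*\hat\mu .
\]
Two choices of $W$ are of interest. For $W=I$,
\[
\E\|\hat\mu-\mu\|^2=\E\|\Y-\hat\mu\|^2-\sigma^2\tr(A^*A)+2\sigma^2\df .
\]
For $W=(A^*A)^{-1}$, the estimator $\hat\theta=WA^*(\hat\mu-\Y_0)$ satisfies
\[
\E\|\hat\theta-\theta\|^2=\E\|y-\hat\theta\|^2-\sigma^2n+2\sigma^2\df .
\]
With missing data, $\hat\theta$ consists of the fitted values at the observed
entries. For a Hankel matrix it is obtained by averaging $\hat\mu$ over
antidiagonals, as in singular spectrum analysis. In both formulas, SURE is
obtained from the right hand side by dropping the expectation and replacing
$\df$ by $\nabla\cdot g$. For any $W$ we say that SURE is unbiased when
\eqref{eq:stein} holds.

We consider two families of supports. For a nonempty set $\Omega$ of matrix
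positions, let $\cL_\Omega$ be the matrices that vanish outside $\Omega$. Let
$G_\Omega$ be the bipartite graph with edge set $\Omega$ whose vertices are
the rows and columns that meet $\Omega$. Let $\rho$ be the largest rank in
$\cL_\Omega$. For $r\ge\rho$ we simply have $\hat\mu(r)=\Y$.

For $\alpha,\beta\in\mathbb N_0^D$, put $N(\alpha)=\prod_i(\alpha_i+1)$, and
let $\mathcal H_{\alpha,\beta}$ be the space of multilevel Hankel matrices
\[
\Y=(y_{j+k})_{0\le j\le\alpha,\ 0\le k\le\beta},
\]
where $j,k$ are multi-indices. Here $p=N(\alpha)$, $q=N(\beta)$ and
$n=N(\alpha+\beta)$. Ordinary Hankel matrices have $D=1$, multichannel series
and images have $D=2$, and $\alpha=(p-1,0)$, $\beta=(0,q-1)$ gives all of
$M(p,q)$.

\begin{thm}\label{thm:rr}
The following statements about $\hat\mu(r)$ hold for each choice of $\theta$,
$\sigma$ and $W$, and for each $\Y_0$ and $A$ giving the stated support.
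\begin{itemize}
\item[(a)] If $\cL=\cL_\Omega$ and $1\le r<\rho$, then SURE is unbiased if
and only if $G_\Omega$ is connected.
\item[(b)] If $\cL=\mathcal H_{\alpha,\beta}$ and $1\le r<q$, then SURE is
unbiased if and only if $\alpha\ne\beta$.
\item[(c)] Let $\cL$ be any affine space of codimension $c=pq-n$. SURE is
unbiased for all $r$ if $c\le p+q-4$, or if $c=p+q-3$ and $q\ge4$. There is a
support with $c=p+q-2$ on which SURE is biased for all $1\le r<q$.
\end{itemize}
Whenever SURE is biased, $\E(\nabla\cdot g)<\df$.
\end{thm}

Let $E\subseteq\R^n$ be the set of $y$ for which $\Y$ has a repeated
\emph{positive} singular value. We call $\cL$ \emph{non-crossing} if
$\dim E\le n-2$. This does not depend on the parametrization of $\cL$. Let
$T\subseteq E$ be the set of $y$ for which there are $\lambda>0$ and
orthonormal pairs $u_1,u_2$ and $v_1,v_2$ (not necessarily the leading
singular vectors) with
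\begin{equation}\label{eq:T}
\Y v_i=\lambda u_i,\quad \Y^Tu_i=\lambda v_i\quad(i=1,2),
\qquad A^*(u_1v_2^T+u_2v_1^T)=0 .
\end{equation}
The last equation expresses a failure of transversality, of the kind studied
by \cite{CdV}. It is enough to count these special points.

\begin{lem}\label{lem:T}
If $\dim T\le n-2$, then $\cL$ is non-crossing.
\end{lem}

\begin{proof}
Suppose that a smooth curve $M(\tau)$ of symmetric matrices has a continuous
eigenvalue $\lambda(\tau)$ of constant multiplicity. Then $\lambda$ and its
spectral projection $\Pi$ are smooth. Differentiating $M\Pi=\lambda\Pi$ and
multiplying by $\Pi$ gives
\begin{equation}\label{eq:pert}
\Pi M'\Pi=\lambda'\Pi .
\end{equation}

If $\dim E\ge n-1$, then $E\setminus T$ contains a smooth manifold $S$ of
dimension $n-1$ on which the pattern of equalities among $d_1,\dots,d_q$ is
constant. Fix $y\in S$ and a singular value $\lambda>0$ of multiplicity at
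least two. Let the columns of $U$ and $V$ be orthonormal bases of its
singular subspaces, with $\Y V=\lambda U$. Apply \eqref{eq:pert} to
\begin{equation}\label{eq:dil}
M=\begin{pmatrix}0&\Y\\ \Y^T&0\end{pmatrix}
\end{equation}
along curves in $S$. It shows that the symmetric matrix
\[
\Lambda(h)=U^T(Ah)V+V^T(Ah)^TU
\]
is a multiple of $I$ for $h$ in the tangent hyperplane of $S$ at $y$. The
range of $\Lambda$ on $\R^n$ thus lies in the span of $I$ and one other
symmetric matrix. Multiplying $U$ and $V$ by a common orthogonal matrix, we
can make that matrix diagonal. Then $\Lambda(h)_{12}=0$ for all $h$, so
$y\in T$, a contradiction.
\end{proof}

\begin{lem}\label{lem:nc}
The following supports are non-crossing:
\begin{itemize}
\item[(a)] $\cL_\Omega$, if $G_\Omega$ is connected;
\item[(b)] $\mathcal H_{\alpha,\beta}$, if $\alpha\ne\beta$;
\item[(c)] any $\cL$ with $c\le p+q-4$, or with $c=p+q-3$ and $q\ge4$.
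\end{itemize}
\end{lem}

In each case we show that $\dim T\le n-2$. In (a) and (b) we use the natural
coordinates on $\cL$.

\begin{proof}[Proof of (a)]
The matrix $M$ in \eqref{eq:dil} is a weighted adjacency matrix of
$G_\Omega$, apart from zero rows and columns, on which its eigenvectors with
$\lambda>0$ vanish. For $y\in T$, the vectors $x=(u_1,v_1)$ and
$x'=(u_2,v_2)$ are eigenvectors with eigenvalue $\lambda$, and
\begin{equation}\label{eq:edge}
x_ix_j'+x_i'x_j=0\qquad\text{for every edge }ij .
\end{equation}
Multiplying by $M_{ij}$ and summing over $j$ gives $2\lambda x_ix_i'=0$. So
the supports $J$ and $J'$ of $x$ and $x'$ are disjoint, and by
\eqref{eq:edge} no edge joins them. By connectedness there are vertices
$w,w'\notin J\cup J'$, possibly equal, adjacent to $J$ and $J'$ respectively.

Fix one of the finitely many pairs $J,J'$, and suppose that the subgraphs
they induce have $k$ and $k'$ components. The restriction of $x$ to a
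component of $J$ is an eigenvector of the corresponding submatrix of $M$ with
eigenvalue $\lambda>0$. Its row part and column part therefore have equal
norms. Since also $\|x\|^2=2$, the vector $x$ lies in a set of dimension at
most $|J|-k-1$. The same applies to $x'$, so $(\lambda,x,x')$ lies in a set
of dimension at most $m-1$, where $m=|J|-k+|J'|-k'$.

Given $(\lambda,x,x')$, the eigenvalue equations are linear in $y$. The
equations $(Mx)_i=\lambda x_i$, $i\in J$, involve only edges within $J$. They
have rank at least $|J|-k$: choose a rooted spanning tree in each component,
and note that the equations at the vertices other than the roots are
triangular in the weights of the tree edges, with nonzero diagonal. Likewise
the equations for $x'$ on $J'$ have rank at least $|J'|-k'$. The equations
$(Mx)_w=0$ and $(Mx')_{w'}=0$ are nontrivial, and involve only edges from $w$
to $J$ and from $w'$ to $J'$. These four sets of edges are disjoint, so the
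total rank is at least $m+2$. Hence
$\dim T\le(m-1)+(n-m-2)=n-3$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $P_\alpha$ be the real polynomials in $z_1,\dots,z_D$ of degree at most
$\alpha_i$ in $z_i$, with the monomials as an orthonormal basis. Degrees,
maxima and minima are taken coordinatewise. Regard $u\in\R^p$, $v\in\R^q$ and
$y$ as elements of $P_\alpha$, $P_\beta$ and $P_{\alpha+\beta}$. Then
\[
u^T\Y v=\ip{y}{uv},\qquad A^*(uv^T)=uv .
\]
For nonzero finite-dimensional spaces $X,X'$ of polynomials, let $XX'$ be the
span of the products. We use the classical inequality
\begin{equation}\label{eq:prod}
\dim XX'\ge\dim X+\dim X'-1 .
\end{equation}
To see it, take bases $x_1,\dots,x_k$ and $x_1',\dots,x_l'$ with strictly
increasing leading monomials in lexicographic order. Then
$x_1x_1',\dots,x_kx_1',x_kx_2',\dots,x_kx_l'$ have distinct leading monomials.

\emph{Factorization.} For $y\in T$ we have $u_1v_2+u_2v_1=0$. Unique
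factorization gives
\[
u_1=as,\quad u_2=bs,\quad v_1=at,\quad v_2=-bt,
\qquad s=es_0,\quad t=et_0,
\]
where $a,b$ are coprime and $s_0,t_0$ are coprime. Put
\begin{gather*}
\kappa=\max(\deg a,\deg b),\qquad
\varepsilon=\min(\alpha-\kappa-\deg s_0,\ \beta-\kappa-\deg t_0),\\
\gamma=\alpha-\kappa-\varepsilon,\qquad\delta=\beta-\kappa-\varepsilon .
\end{gather*}
Then $a,b\in P_\kappa$, $e\in P_\varepsilon$, $s_0\in P_\gamma$ and
$t_0\in P_\delta$. We have $\kappa\ne0$ because $u_1,u_2$ are independent,
and $\gamma\ne\delta$ because $\alpha\ne\beta$. There are finitely many
choices of these degrees, and we fix one.

By \eqref{eq:T}, $\ip{as}{bs}=0$, and for all $u\in P_\alpha$, $v\in P_\beta$,
\begin{equation}\label{eq:hank}
\begin{aligned}
\ip{y}{uat}&=\lambda\ip{u}{as},& \ip{y}{asv}&=\lambda\ip{v}{at},\\
\ip{y}{ubt}&=-\lambda\ip{u}{bs},\qquad& \ip{y}{bsv}&=-\lambda\ip{v}{bt}.
\end{aligned}
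\end{equation}
These conditions are unaffected by rescaling $a$, $b$, $e$ or the pair
$(s_0,t_0)$, so we give each of the four unit norm. The parameters
$(\lambda,a,b,e,s_0,t_0)$ then lie in a manifold of dimension $m+1$, where
\[
m=2N(\kappa)+N(\varepsilon)+N(\gamma)+N(\delta)-4 .
\]

\emph{Conditions on $y$.} Put $X=aP_\kappa+bP_\kappa$ and
$X'=t_0P_\gamma+s_0P_\delta$. By coprimality and the choice of $\kappa$ and
$\varepsilon$, we have $aP_\kappa\cap bP_\kappa=\R ab$ and
$t_0P_\gamma\cap s_0P_\delta=\R s_0t_0$. Thus
\[
\dim X=2N(\kappa)-1\ge3,\qquad\dim X'=N(\gamma)+N(\delta)-1\ge2 .
\]
Given the parameters, \eqref{eq:hank} determines the inner product of $y$
with every element of $F=eP_\varepsilon XX'$, and $\dim F\ge m$ by
\eqref{eq:prod}. So $y$ lies in an affine space of dimension
$n-\dim F\le n-m$. It suffices to show that the parameters that can occur
have codimension at least three, or that they have codimension at least two
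and $\dim F\ge m+1$.

\emph{Conditions on the parameters.} Define a symmetric form on $P_\kappa$ by
\[
B(w,w')=\ip{sw}{sw'}-\ip{tw}{tw'} .
\]
It depends only on $(e,s_0,t_0)$. Taking $u=sw$ and $v=tw$ in \eqref{eq:hank}
shows that $a,b\in\ker B$.

Consider first the parameters with $B\ne0$, and fix $(\lambda,e,s_0,t_0)$.
Then $a$ lies in the proper subspace $\ker B$. Given $a$, the polynomial $b$
lies in $\{w\in\ker B:\ip{as}{ws}=0\}$, which is smaller still because it
does not contain $a$. The codimension is at least three.

Next consider the parameters with $B=0$. Given the other parameters,
$\ip{as}{bs}=0$ confines $b$ to a hyperplane. Given $e$, the equation
$B(1,1)=0$, or $\|es_0\|=\|et_0\|$, confines $(s_0,t_0)$ to a cone of
codimension one. This gives codimension two. There are now two cases.

Suppose that no coordinate $i$ has both $\kappa_i>0$ and
$\gamma_i+\delta_i>0$. Then $X$ and $X'$ involve disjoint sets of variables.
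Hence $\dim XX'=\dim X\dim X'\ge\dim X+\dim X'$, and $\dim F\ge m+1$.

Otherwise, by the symmetry between $s$ and $t$, assume that $\kappa_i>0$ and
$\gamma_i>0$. Given $e$ and $t_0\ne0$, the equations $B(1,1)=B(z_i,1)=0$
prescribe both $\|es_0\|$ and the quotient
\[
Q(s_0)=\ip{z_ies_0}{es_0}/\|es_0\|^2 .
\]
This quotient is not constant on $P_\gamma\setminus\{0\}$. Indeed, give the
torus $|z_1|=\dots=|z_D|=1$ the probability density proportional to $|e|^2$,
and put $\xi=\operatorname{Re}z_i$. By Parseval's identity,
\[
Q(1+z_i)-Q(1)=\frac{\E\,\xi(1+\xi)}{\E(1+\xi)}-\E\xi
=\frac{\operatorname{var}\xi}{\E(1+\xi)}>0 .
\]
So $s_0$ lies in the intersection of an ellipsoid centred at zero with a
proper algebraic cone, a set of dimension at most $N(\gamma)-2$. The cone of
possible pairs $(s_0,t_0)$ therefore has codimension at least two. With the
condition on $b$ we again have codimension at least three.
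\end{proof}

\begin{proof}[Proof of (c)]
The space $X=\ker A^*$ has dimension $c$. Let $\mathcal Z$ be the set of its
elements with singular values $1,1,0,\dots,0$. It lies on a sphere, so
$\dim\mathcal Z\le c-1$. For $y\in T$ we have
$Z=u_1v_2^T+u_2v_1^T\in\mathcal Z$ and
\[
\Y=SZ+\Y',\qquad S=\lambda(u_1u_2^T+u_2u_1^T),\qquad
Z^T\Y'=0,\quad \Y'Z^T=0 .
\]
Given $Z$, the matrix $S$ lies in the two-dimensional space of traceless
symmetric maps of the column space of $Z$, and $\Y'$ lies in a space of
dimension $(p-2)(q-2)$. Since $pq=n+c$,
\[
\dim T\le\dim\mathcal Z+2+(p-2)(q-2)\le n-1+2(c-p-q+3).
\]
This is enough unless $c=p+q-3$ and $\dim\mathcal Z=c-1$. We rule out this
case for $q\ge4$ by showing that it forces $c\le p$.

If $\dim\mathcal Z=c-1$, the polynomial identity $2ZZ^TZ=\|Z\|^2Z$ holds on
an open subset of $X$, and hence on all of $X$. It implies that every nonzero
element of $X$ has rank two. Choose orthonormal bases in which
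$Z_0=\left(\begin{smallmatrix}I_2&0\\0&0\end{smallmatrix}\right)\in X$, and
partition each $Z\in X$ into corresponding blocks $Z_{ij}$. For small $\tau$,
the Schur complement
$\tau Z_{22}-\tau^2Z_{21}(I+\tau Z_{11})^{-1}Z_{12}$ of $Z_0+\tau Z$
vanishes. This fact, and the term linear in $\tau$ in the polynomial identity
for $Z_0+\tau Z$, give
\[
Z_{22}=0,\qquad Z_{21}Z_{12}=0,\qquad Z_{11}+Z_{11}^T=\tr(Z_{11})I_2 .
\]
By polarization, $Z_{21}Z_{12}'+Z_{21}'Z_{12}=0$ for all $Z,Z'\in X$.

If some $Z_{21}$ has rank two, then $Z_{12}=0$, and so $Z_{12}'=0$ for all
$Z'\in X$. Only the first two columns of $Z'$ can then be nonzero. As $X$ has
no element of rank one, the first column determines $Z'$, and $c\le p$. In
the same way $c\le q$ if some $Z_{12}$ has rank two.

Otherwise all the off-diagonal blocks have rank at most one. The subspace
$\{Z\in X:Z_{11}=0\}$ has dimension at least $c-2$, and $Z\mapsto Z_{12}$ is
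injective on it, since its nonzero elements have rank two. The image is a
linear space of $2\times(q-2)$ matrices of rank at most one. The nonzero
matrices in such a space share their row space or their column space. Hence
$c-2\le\max(2,q-2)=q-2$. In all cases $c\le p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rr}]
Since $\|\hat\mu(r)\|\le\|\Y\|$, the second moment is finite. The function
\[
\Phi(y)=\max_{\operatorname{rank}Z\le r}
\Big\{\ip{Z}{\Y}-\tfrac12\|Z\|^2\Big\}=\frac12\sum_{k=1}^rd_k^2
\]
is convex and semialgebraic. The maximizers $Z$ are the best rank $r$
approximations of $\Y$, and for each of them $A^*Z$ is a subgradient of
$\Phi$. Thus $g=W\nabla\Phi$ off the set $K$ of nondifferentiability. By
Proposition \ref{prop:stein}(ii), it remains to decide whether
$\dim K\le n-2$, and this depends only on $\cL$ and $r$.

Off $E$ we have $d_r>d_{r+1}$ or $d_r=0$. The maximizer is then unique, and
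since maximizers are locally bounded, $\Phi$ is differentiable by Danskin's
theorem. So $K\subseteq E$, and Lemma \ref{lem:nc} gives all the positive
assertions. For the negative ones, note that $y\in K$ whenever two maximizers
satisfy $A^*(Z-Z')\ne0$.

Let $G_\Omega$ be disconnected. Then $\Y=\Y_1+\Y_2$, where the two terms vary
freely in nonempty patterns occupying disjoint rows and columns. Their
largest ranks satisfy $\rho_1+\rho_2=\rho$. Choose $1\le i\le\rho_1$ and
$1\le j\le\rho_2$ with $i+j=r+1$, and let
\[
S=\{y:d_i(\Y_1)=d_j(\Y_2)>0\}.
\]
Rescaling $\Y_2$ maps $S\times(0,\infty)$ onto a nonempty open set, so
$\dim S\ge n-1$. On $S$, one maximizer $Z$ keeps $i$ singular components of
$\Y_1$ and $j-1$ of $\Y_2$, and another maximizer $Z'$ keeps $i-1$ and $j$.
Since $\Y_1\in\cL_\Omega$ and $\ip{Z-Z'}{\Y_1}=d_i(\Y_1)^2>0$, we get
$S\subseteq K$. This completes (a). The pattern
$\Omega=\{(1,1)\}\cup\{(i,j):i,j\ge2\}$ has $c=p+q-2$ and $\rho=q$, which
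completes (c).

Finally let $\alpha=\beta$, so that $\Y$ is symmetric. Let $S$ be the set
where $d_r=d_{r+1}$ and both $d_r$ and $-d_r$ are eigenvalues of $\Y$. Off
$S$, the number of positive eigenvalues among the $r$ of largest modulus is
well defined and locally constant. The vectors $w(x)=(x^j)_{j\le\alpha}$,
$x\in\R^D$, span $\R^q$, and $w(x)w(x)^T\in\mathcal H_{\alpha,\alpha}$. So
$\mathcal H_{\alpha,\alpha}$ contains a positive semidefinite matrix of rank
$r$. The number in question is $r$ at this matrix and $0$ at its negative.
Hence $S^c$ is disconnected, and $\dim S\ge n-1$.

The part of $S$ where $d_r=0$ has dimension at most $n-2$. Otherwise it would
contain a smooth hypersurface on which $\ker\Y$ has constant dimension at
least two. For independent $u,v\in\ker\Y$, equation \eqref{eq:pert} with
$\lambda=0$ would make both polynomials $u^2$ and $uv$ normal to the
hypersurface. This is impossible, as they are linearly independent.

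On the rest of $S$, let $u,v$ be unit eigenvectors for $d_r$ and $-d_r$.
Exchanging one for the other gives two maximizers with
$Z-Z'=d_r(uu^T+vv^T)$. Then $A^*(Z-Z')=d_r(u^2+v^2)$ is a nonzero polynomial.
Thus $\dim K\ge n-1$, which completes (b).
\end{proof}

The divergence in Theorem \ref{thm:rr} can be computed from the known
differential of the singular value decomposition \citep{CST}. Complete
$u_1,\dots,u_q$ to an orthonormal basis of $\R^p$. Let $e_1,\dots,e_n$ be the
standard basis of $\R^n$, and let $h_{kl}\in\R^n$ have coordinates
$u_k^T(AW^{1/2}e_i)v_l$. Put $h_{kl}=0$ and $d_l=0$ for $l>q$. When
$d_r>d_{r+1}$,
\[
\nabla\cdot g=\sum_{k,l\le r}\|h_{kl}\|^2+\sum_{k\le r<l\le p}
\frac{d_k^2(\|h_{kl}\|^2+\|h_{lk}\|^2)+2d_kd_l\ip{h_{kl}}{h_{lk}}}
{d_k^2-d_l^2}.
\]

We turn to general spectral functions $f_k:[0,\infty)\to\R$. Convexity is no
longer available, and the divergence can have either sign. We control the
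small denominators through (S2). Write
\[
V(t)=\sum_{k=1}^q\big(|f_k(0)|+\mathrm{TV}(f_k;[0,t])\big),
\]
where $\mathrm{TV}$ is total variation, and consider the growth condition
\begin{equation}\label{eq:growth}
\log(1+V(t))=o(t^2)\qquad\text{as }t\to\infty .
\end{equation}

\begin{thm}\label{thm:spec}
Let $\cL$ be non-crossing, for instance any support in Lemma \ref{lem:nc}.
Suppose that each $f_k$ is absolutely continuous on compact subintervals of
$[0,\infty)$, and that $f_k(0)=0$ whenever $\dim\{y:d_k=0\}\ge n-1$. Then
$y\mapsto\hat\mu$ is in $\Sob$.

Under \eqref{eq:growth}, $\E\|\hat\mu\|^2$ and all $\E\|\partial_i\hat\mu\|$
are finite, and SURE is unbiased. Without \eqref{eq:growth}, SURE is unbiased
provided that $\E\|\hat\mu\|^2<\infty$ and the positive or the negative part
of $\nabla\cdot g$ has finite mean.
\end{thm}

\begin{proof}
Put $G_k=u_kv_k^T$ when $d_k$ is positive and simple, and $G_k=0$ otherwise.
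The functions $d_k$ and the entries of $G_k$ are semialgebraic in $y$, and
the latter lie in $[-1,1]$. Let $E'$ be the union of $E$ and the sets
$\{d_k=0\}$ with $f_k(0)\ne0$. Then $\dim E'\le n-2$. Off $E'$ we have
$\hat\mu=\sum_kf_k(d_k)G_k$, and we use this version everywhere. It is
continuous at every $y\notin E'$: if $d_k>0$, then $G_k$ is continuous near
$y$, and if $d_k=0$, then $f_k(0)=0$ and $G_k$ is bounded.

Let $C$ denote constants independent of $R\ge1$. On the cube $[-R,R]^n$ we
have $d_1\le CR$. Cut a line parallel to an axis as in (S2), so that the
$d_k$ and the entries of the $G_k$ are $C^1$ and monotone on each piece.
Within the cube, an entry of $f_k(d_k)G_k$ has variation at most $3V(CR)$ on
each piece, and each cut adds at most $4V(CR)$. So for every such line $\ell$,
\begin{equation}\label{eq:var}
\mathrm{TV}\big(\hat\mu;\ \ell\cap[-R,R]^n\big)\le CV(CR).
\end{equation}

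An absolutely continuous function of a monotone $C^1$ function is absolutely
continuous. Hence $\hat\mu$ is absolutely continuous on compact subintervals
of each piece, and by \eqref{eq:var} its derivative is integrable up to the
cuts. Almost every line misses $E'$. On such a line $\hat\mu$ is also
continuous at the cuts, so it is locally absolutely continuous on the whole
line. Fubini's theorem gives
\begin{equation}\label{eq:L1}
\int_{[-R,R]^n}\|\partial_i\hat\mu\|\,dy\le CR^{n-1}V(CR),
\end{equation}
and $\hat\mu\in\Sob$.

Under \eqref{eq:growth}, summing \eqref{eq:L1} against the Gaussian density
over the shells $R-1\le\|y\|_\infty<R$ shows that
$\E\|\partial_i\hat\mu\|<\infty$. The second moment is finite since
$\|\hat\mu\|\le V(d_1)$. Both statements about SURE now follow from
Proposition \ref{prop:stein}(i).
\end{proof}

In the classical model, with $W=I$, the divergence is given almost everywhere
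by the formula of \cite{CST},
\[
\nabla\cdot\hat\mu=(p-q)\sum_k\frac{f_k(d_k)}{d_k}+\sum_kf_k'(d_k)
+2\sum_{k<l}\frac{d_kf_k(d_k)-d_lf_l(d_l)}{d_k^2-d_l^2}.
\]
Here the regularity conditions of Theorem \ref{thm:spec} are also necessary.

\begin{cor}\label{cor:iff}
In the classical model with $W=I$, let the $f_k$ be right continuous and of
locally bounded variation, and assume \eqref{eq:growth}. Then SURE is
unbiased for every $\mu$ if and only if each $f_k$ is absolutely continuous
on compact intervals and, when $p=q$, $f_q(0)=0$.
\end{cor}

\begin{proof}
The set $\{d_k=0\}$ has codimension $(p-k+1)(q-k+1)$, which is at least two
unless $k=p=q$. So the conditions are sufficient by Theorem \ref{thm:spec}.

For the converse, note that \eqref{eq:var} did not use continuity of the
$f_k$. Thus $\hat\mu$ has locally bounded variation
\citep[Section 5.10.2]{EG}, and the bound in \eqref{eq:L1} holds for its
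pointwise derivatives and for the total variation of its distributional
derivatives. In particular \eqref{eq:measure} applies. If SURE is unbiased
for every $\mu$, the finite signed measure
\[
\exp\big(-\|y\|^2/(2\sigma^2)\big)\,\big(\nu-(\nabla\cdot\hat\mu)\,dy\big)
\]
has Laplace transform identically zero. It therefore vanishes, and $\nu$ has
no singular part.

Near a matrix with distinct positive singular values, the gradients
$\nabla d_k=u_kv_k^T$ are orthonormal. So $d_1,\dots,d_q$ are part of a
smooth coordinate system, and $\hat\mu=\sum_kf_k(d_k)\nabla d_k$. In these
coordinates the singular part of $\nu$ is a smooth positive multiple of
$\sum_k\nu_k$. Here $\nu_k$ is the product of the singular part of $df_k$ in
coordinate $k$ and Lebesgue measure in the other coordinates. The $\nu_k$ are
mutually singular, so each vanishes. As $d_k$ can take any positive value,
$df_k$ has no singular part on $(0,\infty)$. Right continuity at zero then
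gives absolute continuity on compact intervals.

If $p=q$, repeat the argument near a matrix with $d_1>\dots>d_q=0$. Replace
$d_q$ by the smooth coordinate $t=\det\Y/(d_1\cdots d_{q-1})$, which has
$|t|=d_q$. The last term of $\hat\mu$ is then
$\operatorname{sign}(t)f_q(|t|)\nabla t$ almost everywhere, and its jump
$2f_q(0)$ at $t=0$ must vanish.
\end{proof}

The spectral functions in Theorem 2 of \cite{H} are absolutely continuous
once they are extended continuously to zero, and their divergence is
nonnegative. That theorem is therefore contained in Theorem \ref{thm:spec},
except when $p=q$ and $f_q(0)>0$. This exception cannot be removed. For
$p=q$, the functions $f_k\equiv1$ meet the hypotheses stated in the cited
preprint, but by Corollary \ref{cor:iff} SURE is biased for some $\mu$.

\section{Examples}

Two small cases, with $\theta=0$, $\sigma=1$ and $r=1$, allow the bias to be
calculated exactly.

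Suppose that only the diagonal of a $2\times2$ matrix is observed. The
estimator keeps the entry of larger modulus, so $\nabla\cdot g=1$, whereas
\[
\df=\E\max(y_1^2,y_2^2)=1+2/\pi .
\]
Observing a third entry connects the graph. By Theorem \ref{thm:rr}(a) the
bias then disappears, however small the positive variance of that entry is.

For a series of length three, let
\[
\Y=\begin{pmatrix}y_0&y_1\\y_1&y_2\end{pmatrix},\qquad
W=(A^*A)^{-1}=\operatorname{diag}(1,\tfrac12,1).
\]
The eigenvalues are $a\pm b$, where $a=(y_0+y_2)/2$ and
$b=\{(y_0-y_2)^2/4+y_1^2\}^{1/2}$ are independent. The singular part of the
Hessian of $\Phi=(|a|+b)^2/2$ is $2b\,\delta_0(a)\nabla a\nabla a^T$. Since
$\nabla a^TW\nabla a=1/2$ and $a$ has density $1/\sqrt\pi$ at zero,
\eqref{eq:bias} gives
\[
\df-\E(\nabla\cdot g)=\E b/\sqrt\pi\approx0.61 .
\]
A series of length four gives a $3\times2$ matrix, and there is no bias.

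\section{Final comments}

For singular spectrum analysis of a series of length $n$ with window length
$2\le L\le n-1$, Theorem \ref{thm:rr}(b) says that SURE is unbiased at every
rank unless $L=(n+1)/2$. For that window it underestimates the risk for every
signal and every nontrivial rank. Windows near half the series length are a
common choice; see \cite{G}. Changing the window length by one removes the
bias. Reversing the columns gives the corresponding results for Toeplitz
matrices.

The statements concern a fixed rank or fixed spectral functions, and not an
estimator tuned on the same data. With missing entries they concern the
truncated singular value decomposition of the zero-filled matrix, and the
risk at the observed positions. The bound in Theorem \ref{thm:rr}(c) is shown
to be sharp for $q\ge4$, and to be within one of the best bound for $q=2,3$.
Some restriction on the size is needed when $c=p+q-3$, as the $2\times2$
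Hankel example shows.

The divergence formulas and the tools behind Proposition \ref{prop:stein} are
known. The contributions here are the non-crossing rules of Lemma
\ref{lem:nc}, the classification in Theorem \ref{thm:rr}, and the conditions
on the spectral functions in Theorem \ref{thm:spec} and Corollary
\ref{cor:iff}.

\end{document}
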